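# Multiscale stochastic approximation with simulated annealing on the faster timescale

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-timescale stochastic approximation whose faster recursion is a nonconvex gradient search with slowly vanishing Gaussian noise. With faster and slower step-sizes $a(n)$, $b(n)$ and temperature $T(n)$, its behaviour is governed by $\lambda=\lim T(n)\log(a(n)/b(n))$. We assume an infinitely differentiable objective on a torus, regular schedules with $\lambda>0$, gradient errors that satisfy the Kushner–Clark condition, and a projected slower recursion with martingale noise. Critical points may be arbitrarily degenerate. We show that the slower iterates converge almost surely to an internally chain transitive set of a differential inclusion built only from minima of depth at least $\lambda$. When $\lambda$ exceeds the critical depth, these are the global minima. Conversely, with probability tending to one, no barrier higher than $\lambda$ is climbed within a short stretch of slower time. An explicit example shows that the threshold cannot be lowered. Below it the iterates can oscillate forever, even when annealing succeeds for every frozen value of the slower parameter. We give applications to max–min problems, a variant of multiscale Q-learning, and linear value function approximation with a simulator.

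**Keywords** Two-timescale stochastic approximation · Simulated annealing · Differential inclusion · Large deviations · Hysteresis · Reinforcement learning

## 1 Introduction

Many reinforcement learning algorithms for Markov decision processes (MDPs) contain an inner optimization problem. Q-learning (Watkins and Dayan 1992), for instance, minimizes over actions at every update. Two-timescale stochastic approximation (Borkar 1997) allows such a minimization to be replaced by a search that runs alongside the main recursion with larger steps. Bhatnagar and Lakshmanan (2016) used this idea for Q-learning with linear function approximation. They search over policy parameters on the faster timescale and update the Q-value parameter on the slower one. The same ordering underlies critic-actor methods (Bhatnagar et al. 2023).

This search is local. The differential inclusion (DI) that Bhatnagar and Lakshmanan associate with their slower recursion therefore involves all stationary points of the inner problem, whereas Q-learning calls for a global minimum. In their conclusions, they suggest using the annealing recursion of Gelfand and Mitter (1991) on the faster timescale. We determine in this paper what such a scheme tracks.

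The usual argument freezes the slower parameter, finds the limit of the faster recursion, and substitutes that limit in the slower one. We shall see that it can give the wrong answer here. Crossing a barrier of height $E$ takes about $e^{E/T(n)}$ units of faster time. Meanwhile the landscape moves, and it does so in response to the search itself. One unit of slower time contains $a(n)/b(n)$ units of faster time, which points to the quantity

$$\lambda=\lim_{n\to\infty}T(n)\log\frac{a(n)}{b(n)}. \tag{1.1}$$

We work with smooth objectives on a torus, under the conditions on schedules and noise in Section 2. Almost surely, the faster iterates spend an asymptotically full fraction of slower time near minima of depth at least $\lambda$ (Theorem 1). The slower iterates follow the corresponding DI (Theorem 3). In the other direction, climbs of more than $\lambda$ within a short stretch of slower time have vanishing probability (Theorem 2). Under one more condition on the schedules, the slower recursion therefore cannot come to rest by averaging over minima that are separated by higher barriers (Theorem 4).

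Annealing on a fixed landscape has been studied by Chiang et al. (1987), Kushner (1987) and Gelfand and Mitter (1991), among others. The role of the critical depth was established by Hajek (1988) for finite chains and by Holley et al. (1989) for diffusions. For recent work on singular landscapes, see Wang and Zhu (2026). Frigerio and Grillo (1993) allow energies that vary in a prescribed way. For periodically forced diffusions, the rule that a well is left when its depth falls to the exponent of the timescale is due to Freidlin (2000), see also Herrmann et al. (2006). In these works the landscape does not react to the process. General two-timescale results, such as Yaji and Bhatnagar (2020) and Borkar (2024), allow this feedback but have no barrier criterion.

The closest earlier result is that of Athreya et al. (2021). For coupled slow and fast diffusions, they show that weak limits are driven by the global minima when the noise vanishes sufficiently slowly. Our results identify the threshold and also cover the regime below it. They give almost sure convergence for discrete recursions with inexact gradients, and need neither a Markov property nor nondegenerate minima.

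Our proof balances the numbers of crossings of a cut in its two directions. For finite chains this idea is due to Connors and Kumar (1989). In continuous space one needs a cut that avoids all critical points. We obtain one from a Sard-type lemma of the kind used in weak KAM theory by Fathi et al. (2009).

One application concerns max–min problems. Standard guarantees for the true value of the inner problem assume that this problem is convex (T. Lin et al. 2020), or that an oracle solves it (Jin et al. 2020). Above the threshold, a single-loop recursion needs neither assumption. All our results are asymptotic, and we claim no rate of convergence.

Section 2 describes the framework and the algorithm. Section 3 contains the convergence analysis. Applications and an example that attains the threshold are in Section 4, and Section 5 concludes. Three preliminary lemmas are proved in the Appendix.

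## 2 The framework and algorithm

### 2.1 The framework

The faster parameter $w$ takes values in the torus $C=\mathbb R^N/2\pi\mathbb Z^N$, with distance $\|x-y\|$ and open balls $B(x,r)$. The slower parameter $\theta$ takes values in a compact convex set $D\subset\mathbb R^d$. Let $\Gamma$ be the Euclidean projection onto $D$, and $N_D(\theta)$ the outward normal cone at $\theta$. On $D\times C$ we use the sum of the two distances. *Smooth* means infinitely differentiable, and $K$ denotes a constant that may change from line to line.

We are given an objective $U:D\times C\to\mathbb R$ and a drift $h:D\times C\to\mathbb R^d$.

**Assumption 1** *For each $\theta$, the function $U(\theta,\cdot)$ is smooth. The functions $U$, $\nabla_wU$ and $h$ are continuous on $D\times C$.*

**Definition 1** The *climb* from $x$ to $y$ and the *depth* of $x$ are

$$\mathrm{cl}_\theta(x,y)=\inf_\zeta\max_tU(\theta,\zeta(t))-U(\theta,x),$$

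$$\mathrm{dep}(\theta,x)=\inf\{\mathrm{cl}_\theta(x,y)\mid U(\theta,y)<U(\theta,x)\},$$

where $\zeta$ ranges over continuous paths from $x$ to $y$. The *critical depth* $E^*$ is the supremum of all finite depths, or zero if there are none. For $\lambda\in(0,\infty]$, let

$$W_\lambda(\theta)=\{x\mid\mathrm{dep}(\theta,x)\ge\lambda\},\qquad \mathcal W_\lambda=\{(\theta,x)\mid x\in W_\lambda(\theta)\}.$$

The depth is infinite exactly at global minima, and every point of positive depth is a local minimum. Also $E^*\le\max U-\min U$, and

$$W_\lambda(\theta)=\arg\min U(\theta,\cdot)\quad\text{when }\lambda>E^*.$$

A path that leads from $x$ to a strictly lower point still does so, after a short extension, when $(\theta,x)$ is perturbed. Hence the depth is upper semicontinuous and $\mathcal W_\lambda$ is compact.

For finite $\lambda$, two points $x,y\in W_\lambda(\theta)$ belong to the same *well* if $\mathrm{cl}_\theta(x,y)\le\lambda$ and $\mathrm{cl}_\theta(y,x)\le\lambda$. They then have the same value of $U$, since otherwise the higher one would have depth less than $\lambda$. Thus the wells partition $W_\lambda(\theta)$.

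*Remark 1* A search over a box $[-c,c]^N$ fits this framework through the map $w\mapsto(c\cos w_1,\dots,c\cos w_N)$. A path in the box lifts to the torus from any preimage of its starting point, so depths are unchanged.

### 2.2 The algorithm

For $n\ge0$,

$$w_{n+1}=w_n-a(n)\big(\nabla_wU(\theta_n,w_n)+e_{n+1}\big)+\sqrt{2a(n)T(n)}\,\xi_{n+1}, \tag{2.1}$$

$$\theta_{n+1}=\Gamma\big(\theta_n+b(n)(h(\theta_n,w_n)+M_{n+1}+r_{n+1})\big). \tag{2.2}$$

All random sequences are adapted to a filtration $\{\mathcal F_n\}$. Let $t(n)=\sum_{k<n}b(k)$ denote the slower time.

**Assumption 2** *The sequences $a(n),b(n),T(n)$ are deterministic and positive, and tend to zero. Further:*

1. *$\sum_nb(n)=\infty$ and $\sum_nb(n)^2<\infty$.*
2. *The increments of $\log T(n)$ and of $\log(a(n)/b(n))$ are $O(b(n))$.*
3. *For some $\kappa>0$, we have $a(n)/b(n)\ge t(n)^\kappa$ for all large $n$.*
4. *The limit (1.1) exists in $(0,\infty]$.*

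**Assumption 3** *The vector $\xi_{n+1}$ is standard Gaussian and independent of $\mathcal F_n$. Almost surely,*

$$\eta_n:=\max\Big\{\Big\|\sum_{k=n}^{m-1}a(k)e_{k+1}\Big\|\ \Big|\ m\ge n,\ \sum_{k=n}^{m-1}a(k)\le1\Big\}\to0.$$

**Assumption 4** *We have $E[M_{n+1}\mid\mathcal F_n]=0$, $\sup_nE\|M_n\|^2<\infty$, and $r_n\to0$ almost surely.*

Assumption 2 is satisfied by the schedules given for $n\ge2$ by

$$a(n)=n^{-\alpha},\quad b(n)=n^{-\beta},\quad T(n)=c/\log n,\qquad 0<\alpha<\beta,\quad \tfrac12<\beta\le1,\quad c>0. \tag{2.3}$$

Here $\lambda=c(\beta-\alpha)$. Taking $T(n)=1/\sqrt{\log n}$ instead gives $\lambda=\infty$, which exceeds $E^*$ for every $U$. The condition on the errors in Assumption 3 is that of Kushner and Clark (1978). It imposes no rate and no independence.

## 3 Convergence analysis

### 3.1 An overview of the proof

During the time needed to cross a barrier lower than $\lambda$, the parameter $\theta$ moves by $o(1)$. We treat this motion as one more gradient error. The task is then to show that vanishing errors, however they depend on the past, leave the exponential orders of occupation times unchanged in the respects that matter. The steps are as follows.

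(i) Lemma 1 controls the motion of $\theta_n$. Lemma 2 is the Sard-type result.

(ii) Proposition 1 is the main step. It concerns any process whose one-step large deviations are those of a gradient diffusion. Over a horizon $e^{H/T}$, the rate function of the occupation measure differs from the objective by a locally constant function wherever this rate is less than $H$.

(iii) Lemma 3 shows that Proposition 1 applies to (2.1). This gives Theorems 1 and 2 for the faster recursion.

(iv) Theorems 3 and 4 transfer these results to the slower recursion.

### 3.2 The proof of convergence

Call an adapted sequence $\{\theta_n\}$ in $D$ *slow* if there is a deterministic function $\omega$, with $\omega(\sigma)\to0$ as $\sigma\downarrow0$, such that for every $\sigma>0$,

$$\limsup_{n\to\infty}\ \max\{\|\theta_m-\theta_n\|\mid0\le t(m)-t(n)\le\sigma\}\le\omega(\sigma)\quad\text{a.s.}$$

**Lemma 1** *Under Assumptions 1, 2 and 4, almost surely, for every $\sigma>0$,*

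$$\|\theta_m-z\|^2-\|\theta_n-z\|^2\le2\sum_{k=n}^{m-1}b(k)\langle\theta_k-z,h(\theta_k,w_k)\rangle+o(1) \tag{3.1}$$

*as $n\to\infty$, uniformly over $z\in D$ and $0\le t(m)-t(n)\le\sigma$. In particular, the sequence (2.2) is slow.*

*Proof* See the Appendix. □

**Lemma 2** *Let $O\subset\mathbb R^k$ be open, $f:O\to\mathbb R^N$ smooth, and $\psi:O\to\mathbb R$. Suppose that on each compact subset of $O$, for some $K$,*

$$|\psi(x)-\psi(y)|\le K\big(\|x-y\|^2+\|f(x)\|^2\big). \tag{3.2}$$

*Then $\psi(\{f=0\})$ has Lebesgue measure zero.*

*Proof* See the Appendix. □

We recall some facts on large deviations. Let $T_j\to0$. Probability measures $\mu_j$ on a compact metric space have *rate function* $S$ if $S$ is lower semicontinuous and

$$\limsup_jT_j\log\mu_j(F)\le-\inf_FS,\qquad\liminf_jT_j\log\mu_j(O)\ge-\inf_OS$$

for all closed $F$ and open $O$. This holds if and only if, for every $x$, both the upper and the lower limit of $T_j\log\mu_j(B(x,r))$ tend to $-S(x)$ as $r\downarrow0$. Every sequence has a subsequence with a rate function. The rate function of a marginal is obtained by minimizing over the other coordinates. See Dembo and Zeitouni (1998, Sections 4.1.2 and 4.2.1).

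Now fix a smooth function $u$ on $C$ and a number $\tau\in(0,1/2]$. Define

$$V(x,y)=\inf\Big\{\frac14\int_0^\tau\|\dot\zeta+\nabla u(\zeta)\|^2dt\ \Big|\ \zeta(0)=x,\ \zeta(\tau)=y\Big\},$$

with the infimum taken over absolutely continuous paths. Adding an affine function to a path shows that $V$ is continuous. Expanding the square gives

$$V(x,y)=\tfrac12\big(u(y)-u(x)\big)+V_0(x,y), \tag{3.3}$$

where $V_0$ is the corresponding infimum of $\frac14\int(\|\dot\zeta\|^2+\|\nabla u(\zeta)\|^2)dt$.

The function $V_0$ is symmetric. It is bounded away from zero when $x$ ranges over a compact set without critical points, because a path either stays near $x$ or pays for leaving. Finally, straight paths give

$$\max\{V(x,y),V(y,x)\}\le K\big(\|x-y\|^2+\|\nabla u(x)\|^2\big). \tag{3.4}$$

**Proposition 1** *Let $T_j\to0$. For each $j$, let $\{Y_i,i\ge0\}$ be a $C$-valued process, adapted to a filtration $\{\mathcal G_i\}$, under a probability $P_j$. Suppose that, as $j\to\infty$, $Y_0\to x_0$ uniformly and, for every ball $B$,*

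$$T_j\log P_j(Y_{i+1}\in B\mid\mathcal G_i)+\inf_{y\in B}V(Y_i,y)\to0 \tag{3.5}$$

*uniformly in $i$ and in the sample point. Given $H\in(0,\infty)$, put*

$$L_j=\lceil e^{H/T_j}\rceil,\qquad \bar\mu_j=\frac1{L_j}\sum_{i<L_j}P_j(Y_i\in\cdot).$$

*(a) If $F$ is compact and all its points have depth less than $H$ for the function $u$, then $\bar\mu_j(F)\to0$.*

*(b) For every $c>0$, we have $\limsup_jT_j\log\bar\mu_j\{u\ge u(x_0)+c\}\le-c$.*

*Proof* *Step 1: The rate function.* Let $p_j=e^{-H/T_j}$ and

$$\mu_j^l=\sum_{i\ge0}p_j(1-p_j)^iP_j\big((Y_i,\dots,Y_{i+l})\in\cdot\big),\qquad l\ge0.$$

Then $\bar\mu_j\le K\mu_j^0$ for large $j$. It suffices to prove (a) and (b) along subsequences for which $\mu^0_j$ has a rate function $S_0$.

Apply (3.5) successively to products of small balls. Since $V$ is continuous, $\mu_j^l$ has rate function

$$S_0(y_0)+I(y_0,\dots,y_l),\qquad\text{where } I(y_0,\dots,y_l)=\sum_{i<l}V(y_i,y_{i+1}).$$

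The second marginal $\mu'_j$ of $\mu_j^1$ therefore has the continuous, nonnegative rate function

$$S(y)=\min_x\{S_0(x)+V(x,y)\}.$$

Since $\mu_j^0=p_jP_j(Y_0\in\cdot)+(1-p_j)\mu_j'$, we obtain

$$S_0=S\ \text{ on }C\setminus\{x_0\},\qquad S_0(x_0)=\min\{H,S(x_0)\}. \tag{3.6}$$

In particular $S_0\le S$, and so

$$S(y)\le S(x)+V(x,y)\quad\text{for all }x,y. \tag{3.7}$$

Put $\psi=S-u$, and let $\mathcal Z$ be the set of critical points of $u$. By (3.3), (3.4) and (3.7), $\psi$ satisfies (3.2) with $f=\nabla u$. By Lemma 2, the compact set $\psi(\mathcal Z)$ has measure zero.

*Step 2: Crossings.* Take $c_1<c_2$ such that $[c_1,c_2]$ does not meet $\psi(\mathcal Z)$ and both

$$G_-=\{\psi<c_1\},\qquad G_+=\{\psi>c_2\}$$

are nonempty. The rest of $C$ is a compact set $G_0$ without critical points.

An *upcrossing* is a segment $(Y_i,\dots,Y_{i+l})$ that starts in $G_-$, ends in $G_+$ and lies in $G_0$ in between. Downcrossings are defined symmetrically. Give a crossing that starts at $i$ the weight $p_j(1-p_j)^i$. Let $N_j^\uparrow$ and $N_j^\downarrow$ be the expected total weights of the two kinds. The two kinds alternate and the weights decrease. Hence

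$$N_j^\uparrow\le N_j^\downarrow+p_j,\qquad\text{and}\qquad N_j^\uparrow\le N_j^\downarrow\ \text{ if }Y_0\in G_+\text{ a.s.} \tag{3.8}$$

Define the finite number

$$\varrho=\inf\{S(y_0)+I(y_0,\dots,y_l)\mid l\ge1,\ y_0\in G_-,\ y_l\in G_+\}.$$

By continuity, it is unchanged when $G_\pm$ are replaced by their closures.

A segment of $l$ steps from $G_-$ to $G_+$ contains an upcrossing, and each upcrossing lies in at most $l$ such segments. Thus

$$\mu_j^l(G_-\times C^{l-1}\times G_+)\le l(1-p_j)^{-l}N_j^\uparrow.$$

The set on the left is open and $S_0\le S$, so

$$\liminf_jT_j\log N_j^\uparrow\ge-\varrho. \tag{3.9}$$

For downcrossings, we have for any integer $m$,

$$N_j^\downarrow\le\sum_{l=1}^m\mu_j^l\big(\overline G_+\times C^{l-1}\times\overline G_-\big)+\mu_j^m(C\times G_0^m).$$

By (3.3) and the lower bound on $V_0$, the minimum of $I$ over $C\times G_0^m$ tends to infinity with $m$. Therefore

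$$\limsup_jT_j\log N_j^\downarrow\le-\inf\{S_0(y_0)+I(y_0,\dots,y_l)\mid l\ge1,\ y_0\in\overline G_+,\ y_l\in\overline G_-\}. \tag{3.10}$$

Reversing any such segment and using (3.3), we get

$$\begin{aligned}S_0(y_0)+I(y_0,\dots,y_l)&=S(y_l)+I(y_l,\dots,y_0)+S_0(y_0)-u(y_0)-\psi(y_l)\\&\ge\varrho+S_0(y_0)-u(y_0)-c_1.\end{aligned} \tag{3.11}$$

If $S_0(y_0)=S(y_0)$, the right side is at least $\varrho+c_2-c_1$. Otherwise $S_0(y_0)=H$ by (3.6), and the left side is at least $H$. Now (3.8)–(3.10) give $\varrho\ge\min\{\varrho+c_2-c_1,H\}$, that is,

$$\varrho\ge H. \tag{3.12}$$

*Step 3: Proof of (a).* We claim that $S(z)<H$ implies $\psi(z)\in\psi(\mathcal Z)$. Suppose not. Choose $\psi(z)<c_1<c_2$ with $[\psi(z),c_2]$ disjoint from $\psi(\mathcal Z)$.

Let $z_l$ be the position at time $l\tau$ of the flow $\dot x=-\nabla u(x)$ started at $z$. Then $V(z_l,z_{l+1})=0$, and $V(z_{l+1},z_l)=u(z_l)-u(z_{l+1})$ by (3.3). By (3.7), $\psi(z_l)$ is nondecreasing. Its limit lies in $\psi(\mathcal Z)$, because limit points of a gradient flow are critical. Hence $z_l\in G_+$ for some $l$. This gives $\varrho\le S(z)<H$, contrary to (3.12), and proves the claim.

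Since $\psi$ is continuous and $\psi(\mathcal Z)$ contains no interval, $\psi$ is constant along every path in $\{S<H\}$.

Now suppose that $S_0(x)=0$ for some $x\in F$. Then $S(x)=0$ by (3.6). Take a path from $x$ to a strictly lower point along which $u<u(x)+H$. As long as $S<H$ on this path, we have $S=u-u(x)$. By continuity, $S$ never reaches $H$. Thus $S$ is negative at the end of the path, which is impossible. So $S_0$ has a positive minimum on $F$, and (a) follows.

*Step 4: Proof of (b).* By (3.6), it is enough to show that $\psi\ge-u(x_0)$ everywhere. If this fails, choose

$$\min\psi<c_1<c_2<-u(x_0)$$

with $[c_1,c_2]$ disjoint from $\psi(\mathcal Z)$. Then $x_0\in G_+$, so the second inequality in (3.8) holds for large $j$. Moreover, $S_0-u\ge c_2$ on all of $\overline G_+$, including at $x_0$. Now (3.9)–(3.11) give $\varrho\ge\varrho+c_2-c_1$, a contradiction. □

To apply Proposition 1, we first make the error bounds deterministic. Let $\{\theta_n\}$ be slow. By Egorov's theorem, there are deterministic $\bar\eta_n\downarrow0$ and integers $N_i$ such that, with probability as close to one as we wish,

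$$\eta_n\le\bar\eta_n\quad\text{for all }n,$$

$$\|\theta_m-\theta_n\|\le\omega(1/i)+1/i\quad\text{whenever }n\ge N_i,\ 0\le t(m)-t(n)\le1/i.$$

These requirements are a family of inequalities indexed by pairs $n\le m$, each of which is $\mathcal F_m$-measurable. Let $\nu$ be the first $m$ at which one fails. For $m\ge\nu$, replace $e_m$ by $0$ and $\theta_m$ by $\theta_{\nu-1}$, and recompute $w_m$ from (2.1).

We call the result a *regular version*. It is adapted, satisfies the above inequalities surely, and equals the original process when $\nu=\infty$. It thus suffices to prove Theorems 1 and 2 for regular versions, provided that the constant $\sigma$ in Theorem 2 does not depend on the version.

A *window sequence* specifies, for each $j$, a regular version, indices $n_j\le m_j$, and an event $\Omega_j\in\mathcal F_{n_j}$ of positive probability. We require $n_j\to\infty$ and $t(m_j)-t(n_j)\to0$. We also require that, for some $(\theta_*,x_0)$ and uniformly on $\Omega_j$,

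$$w_{n_j}\to x_0,\qquad\max_{n_j\le k\le m_j}\|\theta_k-\theta_*\|\to0,\qquad\sup_{n\ge n_j}\eta_n\to0.$$

Put $P_j=P(\cdot\mid\Omega_j)$, $T_j=T(n_j)$ and $u=U(\theta_*,\cdot)$. After $m_j$, continue (2.1) with parameter $\theta_*$, temperature $T_j$ and no errors. Define the *skeleton* $Y_i=w_{k_i}$ and $\mathcal G_i=\mathcal F_{k_i}$, where

$$k_0=n_j,\qquad k_{i+1}=\min\Big\{m\ \Big|\ \sum_{k=k_i}^{m-1}a(k)\ge\tau\Big\}.$$

**Lemma 3** *Under Assumptions 1–3, the skeleton of a window sequence satisfies (3.5). If $\tau\max\|\nabla_wU\|\le r/4$ for some $r>0$, then for large $j$ and all $i$,*

$$P_j\Big(\max_{k_i\le k\le k_{i+1}}\|w_k-Y_i\|>r\ \Big|\ \mathcal G_i\Big)\le2N\exp\Big(-\frac{r^2}{32N\tau T_j}\Big). \tag{3.13}$$

*Proof* See the Appendix. □

The next two theorems hold for any slow sequence, whether or not it is generated by (2.2). Write $q(n)=b(n)/a(n)$. By Assumption 2, both $q(k)/q(n)$ and its reciprocal are bounded while $0\le t(k)-t(n)\le1$.

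**Theorem 1** *Let Assumptions 1–3 hold and let $\{\theta_n\}$ be slow. Then, almost surely,*

$$\lim_{s\to\infty}\ \sum_{k:\,s\le t(k)<s+1}b(k)\,\mathrm{dist}\big((\theta_k,w_k),\mathcal W_\lambda\big)=0.$$

*Proof* Fix a regular version and $r>0$. Call an index $k$ *bad* if the distance above is at least $3r$. Since distances are bounded, it is enough to show that the total weight $\sum b(k)$ of the bad indices with $s\le t(k)<s+1$ tends to zero.

By upper semicontinuity, there is $H\in(0,\lambda)$ such that the depth is less than $H$ on the compact set $\{\mathrm{dist}(\cdot,\mathcal W_\lambda)\ge r\}$. Choose $\tau$ as in Lemma 3.

The *block* starting at $n$ consists of $L(n)=\lceil e^{H/T(n)}\rceil$ skeleton steps. Since $H<\lambda$, Assumption 2 gives $\kappa_1,\kappa_2>0$ such that, for large $n$,

$$L(n)q(n)\le q(n)^{\kappa_1}\le t(n)^{-\kappa_2}.$$

Each step of the block therefore takes slower time comparable to $q(n)$. The whole block takes slower time $\sigma(n)\le Kt(n)^{-\kappa_2}$.

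Let $Z(n)$ be the total weight of the bad indices in this block. We claim that

$$\operatorname{ess\,sup}\,E[Z(n)\mid\mathcal F_n]=o(\sigma(n)). \tag{3.14}$$

Otherwise there are $\epsilon>0$, $n_j\to\infty$ and events $\Omega_j\in\mathcal F_{n_j}$ of positive probability on which this conditional expectation exceeds $\epsilon\sigma(n_j)$. Shrink $\Omega_j$ so that $(\theta_{n_j},w_{n_j})$ lies in a set of diameter at most $1/j$. Along a subsequence, the blocks then form a window sequence.

Let $F=\{y\mid\mathrm{dist}((\theta_*,y),\mathcal W_\lambda)\ge r\}$. For large $j$, if step $i$ contains a bad index, then either $Y_i\in F$ or the event in (3.13) occurs. Hence $\epsilon\le K(\bar\mu_j(F)+o(1))$. This contradicts Proposition 1(a) and proves (3.14).

Now divide the indices into consecutive blocks. For a large integer $s$, the blocks that meet $[s,s+1]$ have lengths at most $Ks^{-\kappa_2}$ and total length at most $2$. By Azuma's inequality, the sum of $Z(n)-E[Z(n)\mid\mathcal F_n]$ over these blocks exceeds $\epsilon$ with probability at most $\exp(-\epsilon^2s^{\kappa_2}/K)$. This is summable in $s$. The Borel–Cantelli lemma and (3.14) give the result for integer $s$, and hence for real $s$. □

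**Theorem 2** *Under the conditions of Theorem 1, let $\lambda<\infty$ and write $U_n=U(\theta_n,w_n)$. For every $\epsilon>0$ there is $\sigma>0$ such that the event*

$$\{\exists\,n\le m:\ s\le t(n)\le s+1,\ \ t(m)-t(n)\le\sigma,\ \ U_m>U_n+\lambda+\epsilon\} \tag{3.15}$$

*has probability tending to zero as $s\to\infty$.*

*Proof* We first find $\sigma>0$ such that, in every regular version and for all large $n$,

$$P\Big(\max_{m:\,0\le t(m)-t(n)\le\sigma}U_m>U_n+\lambda+\epsilon\ \Big|\ \mathcal F_n\Big)\le e^{-\epsilon/(4T(n))}\quad\text{a.s.} \tag{3.16}$$

Suppose there is no such $\sigma$. Then for each $j$, (3.16) with $\sigma=1/j$ fails for infinitely many $n$ in some regular version. Pick such an index $n_j\ge\max\{j,N_j\}$ with $\bar\eta_{n_j}\le1/j$. Let $m_j$ be the last index with $t(m_j)-t(n_j)\le1/j$. After shrinking the events of failure and passing to a subsequence, we obtain a window sequence.

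Take $H=\lambda+\epsilon/4$. The window meets at most $K/q(n_j)\le L_j$ skeleton steps for large $j$. Choose $r$ so that $u$ varies by at most $\epsilon/8$ over distance $r$. Choose $\tau$ as in Lemma 3, and so small that $r^2/(32N\tau)>H+\epsilon$.

For large $j$, the climb in (3.16) requires that, for some $i<L_j$, either the event in (3.13) occurs or $u(Y_i)\ge u(x_0)+\lambda+3\epsilon/4$. By Proposition 1(b), its $P_j$-probability is at most

$$2NL_je^{-(H+\epsilon)/T_j}+L_je^{-(\lambda+3\epsilon/4-o(1))/T_j}=e^{-(\epsilon/2-o(1))/T_j}.$$

This contradicts the failure of (3.16) on $\Omega_j$.

Next, cover $[s,s+1]$ by intervals of length $\sigma/2$. For each interval and each level $c\in\epsilon\mathbb Z\cap[\min U,\max U+\epsilon]$, consider the first index in that interval at which $U_n\le c$, if there is one. The number of these stopping times is bounded in $s$. A rise of more than $\lambda+2\epsilon$ within slower time $\sigma/2$ implies a rise of more than $\lambda+\epsilon$ within slower time $\sigma$ from one of them. A union bound with (3.16) proves the theorem, after renaming $2\epsilon$ and $\sigma/2$. □

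We now turn to the slower recursion. Its associated DI is

$$\dot\theta(t)\in h_\lambda(\theta(t))-N_D(\theta(t)),\qquad h_\lambda(\theta)=\mathrm{co}\{h(\theta,x)\mid x\in W_\lambda(\theta)\}. \tag{3.17}$$

Let $\bar\theta(\cdot)$ be the linear interpolation of the values $\bar\theta(t(n))=\theta_n$, and let $\bar w=w_n$ on $[t(n),t(n+1))$. A *limit pair* along $s_j\to\infty$ is a pair $(\theta(\cdot),\mu)$ such that, along a subsequence,

$$\bar\theta(s_j+\cdot)\to\theta(\cdot)\ \text{ locally uniformly on }\mathbb R,\qquad\delta_{\bar w(s_j+t)}(dx)\,dt\to\mu_t(dx)\,dt\ \text{ vaguely}.$$

By Lemma 1 and compactness, almost surely every such sequence has a limit pair.

A compact set is *internally chain transitive* if any two of its points can be joined by a chain of arbitrarily long solution pieces inside the set, with arbitrarily small jumps between them. We use the following result of Benaïm et al. (2005, Section 4 and Lemma 3.5). Consider a DI whose right side is bounded and upper semicontinuous, with nonempty compact convex values. If every limit of the shifts of a bounded, uniformly continuous curve solves this DI, then the limit set of the curve is internally chain transitive and invariant.

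**Theorem 3** *Under Assumptions 1–4, the following holds almost surely. For every limit pair and almost every $t$, the measure $\mu_t$ is carried by $W_\lambda(\theta(t))$, and*

$$\dot\theta(t)\in\int h(\theta(t),x)\,\mu_t(dx)-N_D(\theta(t)). \tag{3.18}$$

*The iterates $\theta_n$ converge to a compact connected internally chain transitive invariant set of (3.17). If $\lambda>E^*$, only global minima of $U(\theta,\cdot)$ enter this DI.*

*Proof* Theorem 1 gives $\iint\mathrm{dist}((\theta(t),x),\mathcal W_\lambda)\,\mu_t(dx)\,dt=0$, which is the first assertion.

Let $v(t)$ be the integral in (3.18). Passing to the limit in (3.1), we get for $t<t'$ and $z\in D$,

$$\|\theta(t')-z\|^2-\|\theta(t)-z\|^2\le2\int_t^{t'}\langle\theta(s)-z,v(s)\rangle\,ds.$$

The choice $z=\theta(t)$ shows that $\theta(\cdot)$ is Lipschitz, with constant at most $2\max\|h\|$. At a point of differentiability that is also a Lebesgue point of $v$, we obtain

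$$\langle z-\theta(t),v(t)-\dot\theta(t)\rangle\le0\quad\text{for all }z\in D.$$

This is (3.18).

The normal vector $v-\dot\theta$ has norm at most $3\max\|h\|$, so the cone in (3.17) may be truncated at this radius. Extend the resulting right side outside $D$ by composing with $\Gamma$. Since $\mathcal W_\lambda$ is compact, this map meets the conditions of the cited result. The limit set is connected because $\bar\theta(\cdot)$ is continuous and bounded. □

Theorem 2 restricts the limits further. For a limit pair, let $\Sigma^-(t)$ be the set of $x$ such that

$$\int_{t-r}^t\mu_s(B(x,r))\,ds>0\quad\text{for every }r>0.$$

Define $\Sigma^+(t)$ in the same way using $[t,t+r]$. These are the points occupied just before and just after time $t$.

**Theorem 4** *Let Assumptions 1–4 hold with $\lambda<\infty$, and suppose that $a(n)T(n)\log n\to0$.*

*(a) Every deterministic sequence $s_j\to\infty$ has a subsequence along which, almost surely, every limit pair satisfies*

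$$\mathrm{cl}_{\theta(t)}(x,y)\le\lambda\quad\text{for all }t\in\mathbb R,\ x\in\Sigma^-(t),\ y\in\Sigma^+(t). \tag{3.19}$$

*For these pairs and almost every $t$, the measure $\mu_t$ is carried by a single well.*

*(b) Almost surely, if $\theta_n$ converges to a point $\theta^*$, then some single well $\mathcal O\subset W_\lambda(\theta^*)$ satisfies $\mathrm{co}\,h(\theta^*,\mathcal O)\cap N_D(\theta^*)\ne\emptyset$.*

*Proof* Almost surely, $\|\xi_n\|=O(\sqrt{\log n})$ and $a(n)e_{n+1}\to0$. Hence $\|w_{n+1}-w_n\|\to0$.

By Theorem 2, a diagonal choice and the Borel–Cantelli lemma, there is a subsequence with the following property. Almost surely, for every $\epsilon=1/i$ and every integer $l$, the event (3.15) with $s=s_j+l$ occurs for only finitely many $j$.

Fix a limit pair along this subsequence, points $t,x,y$ as in (3.19), and $\epsilon=1/i$. For small $r$ and large $j$, the iterates visit $B(x,r)$ and then $B(y,r)$, both within slower time $2r$ of $s_j+t$. Between these visits, $U_k$ exceeds its value at the first visit by at most $\lambda+\epsilon$.

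Join $x$, these iterates and $y$ by straight segments. For $r$ small and $j$ large, uniform continuity gives

$$U(\theta(t),\cdot)\le U(\theta(t),x)+\lambda+2\epsilon$$

along this path. This proves (3.19).

Apply the Lebesgue differentiation theorem to $t\mapsto\mu_t(B)$ for a countable base of balls $B$. It shows that, for almost every $t$, the support of $\mu_t$ lies in $\Sigma^-(t)\cap\Sigma^+(t)$. By Theorem 3 and (3.19), the support lies in one well.

For (b), take any limit pair along the subsequence in (a). It has $\theta(\cdot)\equiv\theta^*$, and (3.18) gives the claim. □

*Remark 2* Theorem 3 says that a minimum is abandoned once its depth falls below $\lambda$. Theorem 4 says that it is not abandoned across a higher barrier. Together they describe an evolution with memory, close to the $\epsilon$-stable evolutions that Larsen (2010) introduced in fracture mechanics. When several wells are accessible at a jump, we do not identify which one is entered. Note also that Theorem 1 concerns fractions of time, and does not assert that $w_n$ converges.

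## 4 Applications

### 4.1 Max–min problems and sharpness of the threshold

Suppose that $U$ extends to a neighbourhood of $D$ with $\nabla_\theta U$ jointly continuous, and take $h=\nabla_\theta U$. The aim is to maximize

$$\varphi(\theta)=\min_wU(\theta,w)$$

over $D$. For $\lambda>E^*$, the set $h_\lambda(\theta)$ is the generalized gradient of $\varphi$ (Clarke 1975). The set of stationary points is then $\Lambda=\{\theta\mid h_\lambda(\theta)\cap N_D(\theta)\neq\emptyset\}$.

**Corollary 1** *Let Assumptions 1–4 hold with $h=\nabla_\theta U$ and $\lambda>E^*$.*

*(a) If $U$ is concave in $\theta$, then $\theta_n$ converges almost surely to the set of global maximizers of $\varphi$ on $D$.*

*(b) If $U$ is jointly smooth and $D$ is a polytope, then $\theta_n$ converges almost surely to $\Lambda$.*

*Proof* Let $\theta(\cdot)$ solve (3.17), and let $t$ be a point at which the DI holds and both $\theta(\cdot)$ and $\varphi(\theta(\cdot))$ are differentiable. If $x$ minimizes $U(\theta(t),\cdot)$, then $U(\theta(\cdot),x)$ touches $\varphi(\theta(\cdot))$ from above at $t$, so their derivatives agree. Normal vectors are orthogonal to the two-sided derivative $\dot\theta(t)$. Hence

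$$\frac d{dt}\varphi(\theta(t))=\|\dot\theta(t)\|^2\quad\text{for almost every }t. \tag{4.1}$$

Next we check that $\varphi(\Lambda)$ contains no interval. In case (a), the elements of $h_\lambda(\theta)$ are supergradients, so every point of $\Lambda$ maximizes $\varphi$. In case (b), let $\theta\in\Lambda$ lie in the relative interior $F$ of a face of $D$. By Carathéodory's theorem, $\varphi(\theta)$ is a critical value of

$$(\theta,x_0,\dots,x_d,p)\mapsto\sum_{i=0}^dp_iU(\theta,x_i)\quad\text{on }F\times C^{d+1}\times\Big\{p\ \Big|\ \sum_ip_i=1\Big\}.$$

Sard's theorem now applies to each of the finitely many faces.

Suppose that $\varphi(\theta_n)$ does not converge. Then $\varphi(\bar\theta(\cdot))$ crosses some interval $[c_1,c_2]$, with $c_2\notin\varphi(\Lambda)$, downwards infinitely often. The durations of these crossings are bounded below. Shifting to their starting times gives a limit solution with $\varphi(\theta(0))=c_2$ and $\varphi(\theta(t))\le c_2$ for small $t>0$. By (4.1), this solution is initially constant. Thus $\theta(0)\in\Lambda$, a contradiction.

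So $\varphi(\theta_n)$ converges. By (4.1), all limit solutions are constant, and hence lie in $\Lambda$. □

The threshold cannot be lowered, even when $U$ is affine in $\theta$. Let $N=d=1$, $D=[-2,2]$ and

$$U(\theta,w)=\sin^2w+\theta\cos w,\qquad h(\theta,w)=\cos w. \tag{4.2}$$

Here $\varphi(\theta)=-|\theta|$, so the solution is $\theta=0$.

**Proposition 2** *Consider (4.2) with the schedules (2.3), under Assumptions 3 and 4. Then $E^*=1$, and almost surely the set of limit points of $\theta_n$ is $[-A,A]$, where*

$$A=2\max\{1-\sqrt\lambda,0\}.$$

*Thus $\theta_n$ converges if and only if $\lambda\ge1$. For $\lambda<1$, the path $\bar\theta(s+\cdot)$ approaches, locally uniformly and in probability, the set of triangular waves with slopes $\pm1$ and extremes $\pm A$.*

*Proof* The function $U$ is a strictly concave quadratic in $\cos w$, with maximum $1+\theta^2/4$. The only possible local minima are $0$ and $\pi$, with values $\theta$ and $-\theta$. Also,

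$$\mathrm{cl}_\theta(0,\pi)=(1-\theta/2)^2,\qquad\mathrm{cl}_\theta(\pi,0)=(1+\theta/2)^2.$$

Hence $E^*=1$. Further, $0\in W_\lambda(\theta)$ exactly when $\theta\le A$, and $\pi\in W_\lambda(\theta)$ exactly when $\theta\ge-A$.

Solutions of (3.17) therefore have slope $-1$ above $A$ and slope $+1$ below $-A$. A solution defined on all of $\mathbb R$ must stay in $[-A,A]$. By Theorem 3, all limit points lie in this interval. This settles the case $\lambda\ge1$.

Let $\lambda<1$, and take a limit pair that satisfies (3.19). Since $A<2$, we have $\dot\theta(t)=\mu_t\{0\}-\mu_t\{\pi\}$ almost everywhere.

On an open interval where $\theta<A$, mass at $0$ cannot be followed by mass at $\pi$. If it were, we could choose $t_1$ in the interval with $0\in\Sigma^-(t_1)$ and with some mass at $\pi$ later in the interval. Let $t\ge t_1$ be the largest time with $\int_{t_1}^t\mu_s\{\pi\}ds=0$. Then $0\in\Sigma^-(t)$ and $\pi\in\Sigma^+(t)$, although $\mathrm{cl}_{\theta(t)}(0,\pi)>\lambda$.

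So on such an interval the slope is $\pm1$, and can change only from $-1$ to $+1$. By symmetry, where $\theta>-A$ the slope is $\pm1$, and can change only from $+1$ to $-1$. Thus $\theta(\cdot)$ is a triangular wave between $-A$ and $A$. Both remaining assertions now follow from Theorem 4(a). □

*Remark 3* Take $\alpha=0.6$, $\beta=0.7$ and $c=4$. These step-sizes satisfy the usual two-timescale conditions. If $\theta$ is frozen at any value, we may apply Theorem 1 with $1/n$ in place of $b(n)$. The exponent is then $c(1-\alpha)=1.6>E^*$, so the search concentrates on the global minima. In the coupled scheme $\lambda=0.4$, and $\theta_n$ oscillates forever between about $-0.735$ and $0.735$. Thus the argument that freezes the slower parameter is not valid for annealing.

### 4.2 Multiscale Q-learning with a global policy search

Consider a finite MDP with single-stage cost $g$, discount factor $\gamma\in(0,1)$ and state-action features $\phi_{i,a}\in\mathbb R^d$. Let the policies $\pi_w(i,a)$ be positive and smooth in $w\in C$. By Remark 1, this includes Boltzmann policies with parameters in a box. Assume that the state process is irreducible and aperiodic under each $\pi_w$.

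Let $E_w$ denote expectation over a stationary transition $(X,Z,X',Z')$ of the state-action chain under $\pi_w$. The objective and the drift of Bhatnagar and Lakshmanan (2016) are

$$U(\theta,w)=E_w[\theta^T\phi_{X,Z}],$$

$$h(\theta,w)=E_w\big[\phi_{X,Z}\big(g(X,Z)+\gamma\theta^T\phi_{X',Z'}-\theta^T\phi_{X,Z}\big)\big].$$

We use the one-simulation gradient estimate of Spall (1997). Unlike in their algorithm, the perturbations are random, shrink to zero, and are held for several transitions.

Take the schedules (2.3) with $\alpha>1/2$, and positive $\delta_n\to0$ with $\sum_na(n)^2/\delta_n^2<\infty$. At iteration $n$, draw $\Delta_n$ uniformly from $\{-1,1\}^N$. Continue the trajectory for $\lceil\log^2(n+2)\rceil+1$ transitions under $\pi_{w_n+\delta_n\Delta_n}$. Let $\hat U_n$ and $\hat h_n$ be the two integrands above, evaluated at $\theta_n$ and the last transition. The updates are

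$$w_{n+1}=w_n-a(n)\frac{\hat U_n}{\delta_n}\Delta_n+\sqrt{2a(n)T(n)}\,\xi_{n+1},\qquad\theta_{n+1}=\Gamma(\theta_n+b(n)\hat h_n). \tag{4.3}$$

**Corollary 2** *In this setting, Theorems 1–4 apply to (4.3). In particular, if $c(\beta-\alpha)>E^*$, the DI (3.17) involves only policies that minimize the stationary average Q-value over the whole parameterized class.*

*Proof* The state-action chains are primitive, have a common support, and depend smoothly on $w\in C$. Their stationary laws are therefore smooth in $w$, and they mix at a common geometric rate.

The bias left after $\log^2n$ transitions is smaller than every power of $1/n$, while $\delta_n\ge1/n$ for large $n$. By Taylor's formula,

$$E[\hat U_n\Delta_n/\delta_n\mid\mathcal F_n]=\nabla_wU(\theta_n,w_n)+o(1).$$

The rest of the gradient error is a martingale difference bounded by $K/\delta_n$. Its sum with weights $a(n)$ converges almost surely, which gives Assumption 3. Finally, $\hat h_n$ is bounded and has conditional mean $h(\theta_n,w_n)+o(1)$, which gives Assumption 4. □

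Corollary 2 asserts neither convergence to a point nor optimality for the MDP. When a simulator is available, a different objective gives an error bound.

### 4.3 Linear value function approximation with an error bound

Let the states and the actions range over boxes, parameterized together by $w=(x,z)\in C$ as in Remark 1. Assume that the transition kernel is weakly continuous. Let $J^*$ be the optimal discounted cost, and let $J_\theta=\theta^T\phi$. Suppose that $g(x,z)$, $\phi(x)$ and $E[\phi(X')\mid x,z]$ are smooth. For a probability measure $\nu$ on the states, put

$$\mathcal B(\theta,w)=g(x,z)+\gamma E[J_\theta(X')\mid x,z]-J_\theta(x),$$

$$U(\theta,w)=(1-\gamma)\int J_\theta\,d\nu+\mathcal B(\theta,w).$$

This is a penalty form of the approximate linear program of de Farias and Van Roy (2003), to whom the bound below is due. Kveton and Hauskrecht (2005) and Q. Lin et al. (2020) look for its violated constraints with an inner sampling procedure. Here a single annealing step per update suffices.

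At iteration $n$, let $(x,z)$ correspond to $w_n+\delta_n\Delta_n$. Simulate one successor $X'$, and draw $X''\sim\nu$. Use (4.3), with the same schedules, and with

$$\hat h_n=(1-\gamma)\phi(X'')+\gamma\phi(X')-\phi(x),\qquad\hat U_n=g(x,z)+\theta_n^T\hat h_n.$$

Define $\hat J_\theta=J_\theta+\min_w\mathcal B(\theta,w)/(1-\gamma)$. It differs from $J_\theta$ by a constant, and so has the same greedy policies.

**Corollary 3** *In this setting, if $c(\beta-\alpha)>E^*$, then almost surely*

$$\lim_{n\to\infty}\int|J^*-\hat J_{\theta_n}|\,d\nu\le\frac2{1-\gamma}\min_{\theta\in D}\|J^*-J_\theta\|_\infty.$$

*Proof* Assumptions 3 and 4 hold as in Corollary 2, and $U$ is affine in $\theta$. By Corollary 1(a), $\varphi(\theta_n)\to\max_D\varphi$, where $\varphi(\theta)=(1-\gamma)\int\hat J_\theta\,d\nu$.

The Bellman residual of $\hat J_\theta$ is nonnegative, so $\hat J_\theta\le J^*$. The limit in the statement is therefore $\min_{\theta\in D}\int(J^*-\hat J_\theta)\,d\nu$. If $\|J^*-J_\theta\|_\infty=\epsilon$, then $\min_w\mathcal B(\theta,w)\ge-(1+\gamma)\epsilon$. Hence $J^*-\hat J_\theta\le2\epsilon/(1-\gamma)$. □

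## 5 Conclusions

We analyzed two-timescale stochastic approximation with annealing on the faster timescale, for smooth objectives on a torus and regular schedules. The exponent $\lambda$ in (1.1) determines which minima the slower recursion can see. Above the critical depth it sees only global minima. Below that depth it can be driven around a hysteresis loop, even when the search succeeds on every frozen landscape.

Several questions remain. Our compactness argument gives no finite-time bounds. The choice among several accessible wells is left undetermined. Finally, the crossing argument uses the symmetry in (3.3), so faster recursions that are not gradient searches will need a different notion of depth.

## Appendix

*Proof of Lemma 1* Write $H_k=h(\theta_k,w_k)+M_{k+1}+r_{k+1}$. Since $\Gamma$ is nonexpansive and fixes $z$,

$$\|\theta_{k+1}-z\|^2\le\|\theta_k-z\|^2+2b(k)\langle\theta_k-z,H_k\rangle+b(k)^2\|H_k\|^2.$$

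The series $\sum b(k)M_{k+1}$ and $\sum b(k)\langle\theta_k,M_{k+1}\rangle$ are $L^2$-bounded martingales, so they converge almost surely. Also, $\sum b(k)^2\|H_k\|^2<\infty$ and $r_k\to0$ almost surely. Summing from $n$ to $m-1$ gives (3.1). Taking $z=\theta_n$ shows that the sequence is slow, with $\omega(\sigma)=K\sqrt\sigma$. □

*Proof of Lemma 2* We follow the usual proof of Sard's theorem, by induction on $k$. The case $k=0$ is trivial.

Let $Z_0$ be the set where $f$ and all its derivatives of order less than $k$ vanish. Work in a closed cube contained in $O$. If $x\in Z_0$ and $\|y-x\|\le r\le1$, then $\|f\|\le Kr^k$ on the segment from $x$ to $y$. Divide this segment into $m=\lceil r^{1-k}\rceil$ equal parts, and apply (3.2) to each. This gives

$$|\psi(x)-\psi(y)|\le K\big(r^2/m+mr^{2k}\big)\le Kr^{k+1}.$$

The cube is covered by $O(r^{-k})$ cubes of diameter $r$. The image of its intersection with $Z_0$ thus has outer measure $O(r)$. Letting $r\downarrow0$ shows that $\psi(Z_0)$ has measure zero.

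At any other zero of $f$, some partial derivative $\chi$ of a component of $f$, possibly of order zero, satisfies $\chi=0$ and $\nabla\chi\ne0$. These zeros therefore lie on finitely many smooth hypersurfaces, each covered by countably many charts. Charts are Lipschitz on compact sets. The pullbacks of $\psi$ and $f$ thus satisfy (3.2) in dimension $k-1$, and the induction hypothesis completes the proof. □

*Proof of Lemma 3* Fix $i$, condition on $\mathcal G_i$, and lift the recursion to $\mathbb R^N$. For $k_i\le k\le k_{i+1}$, put

$$v_k=\sum_{l=k_i}^{k-1}a(l),\qquad v_k'=\sum_{l=k_i}^{k-1}a(l)T(l)/T_j,$$

where $T(l)$ is read as $T_j$ beyond the window. By Assumption 2, $T(l)/T_j\to1$ uniformly. So there is a deterministic $\delta_j\to0$, independent of $i$, that bounds all the $a(l)$ and $|v_k-v_k'|$.

On an enlarged probability space, there is a Brownian motion $W$, independent of $\mathcal G_i$, such that $f=\sqrt{2T_j}\,W$ satisfies

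$$f(v_k')=\sum_{l=k_i}^{k-1}\sqrt{2a(l)T(l)}\,\xi_{l+1}.$$

The definition of a window sequence and the uniform continuity of $\nabla_wU$ give

$$w_k=Y_i-\sum_{l=k_i}^{k-1}a(l)\nabla u(w_l)+f(v_k')+o(1), \tag{A.1}$$

where the $o(1)$ term has a deterministic bound that does not depend on $i$.

Under the condition on $\tau$, the sum and the $o(1)$ term in (A.1) have total norm at most $r/2$ for large $j$. Also $v_k'\le2\tau$. The Brownian maximal inequality, applied to each coordinate of $f$, gives (3.13).

For (3.5), let $X$ solve

$$X(v)=Y_i-\int_0^v\nabla u(X(s))\,ds+f(v).$$

Let $\Xi$ be the largest oscillation of $f$ over subintervals of $[0,2\tau]$ of length $\delta_j$. Since $\nabla u$ is bounded and Lipschitz, (A.1) and the discrete Gronwall inequality give

$$\|Y_{i+1}-X(\tau)\|\le K\Xi+o(1).$$

For every $r'>0$,

$$P(\Xi>r')\le K\delta_j^{-1}\exp\big(-r'^2/(K\delta_jT_j)\big).$$

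For any fixed $c$, this is eventually smaller than $e^{-c/T_j}$.

By the Freidlin–Wentzell theorem, when the starting points converge to $x$, the laws of $X(\tau)$ on $C$ have rate function $V(x,\cdot)$ (Dembo and Zeitouni 1998, Section 5.6). Since $V$ is continuous and $C$ is compact, (3.5) holds with $X(\tau)$ in place of $Y_{i+1}$, uniformly in the starting point.

Finally, compare a ball of radius $\rho$ with the concentric balls of radii $\rho\pm r'$, and let $r'\downarrow0$. The last two displays then give (3.5) for $Y_{i+1}$. □
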